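\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\supp}{\mathrm{supp}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\Low}{\mathrm{Low}}
\newcommand{\Goal}{\mathit{Goal}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\ev}[2]{#1\langle #2\rangle}
\newcommand{\Lall}{L_{\mathrm{all}}}
\newcommand{\Ldf}{L_{\mathrm{df}}}
\newcommand{\one}{\mathbf{1}}
\newenvironment{pf}[1][Proof]{\par\noindent{\bf #1.} }{\hfill$\Box$\par\medskip}

\begin{document}
\sloppy

\title{On the Limits of Polynomial Chase Termination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Most termination conditions for the chase bound the length of chase sequences by a polynomial. We ask what such a bound costs in expressive power, whichever condition is used to establish it. Tuple generating dependencies (TGDs) with a terminating chase are known to express all decidable queries that are closed under homomorphisms. We show that the analogue for polynomial time fails, even for the Datalog-first chase, which gives priority to full TGDs. Deadlock detection for AND/OR precedence constraints is closed under homomorphisms and decidable in linear time, but every set of TGDs that expresses it has Datalog-first sequences of length $2^{\Omega(n)}$ on inputs with $n$ elements. If all chase sequences of a set of TGDs are polynomial, we prove that its query is even preserved under an existential pebble game. Finally, we give a lower bound that holds for every chase order, for the core chase, and in the presence of equality generating dependencies. It concerns a promise problem that is solvable in polynomial time: a constraint set that, given $m$ in unary, distinguishes $m$-colorable graphs from graphs with an $(m+1)$-clique needs universal models of size $2^{\Omega(m^{1/4})}$ on inputs with $2m$ elements.
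\end{abstract}

\section{Introduction}

The chase repairs a database instance with respect to a set of constraints. Its result, a universal model, is the basis of data exchange, of query answering under constraints, and of semantic query optimization~\cite{fkmp,dnr}. Since the chase may run forever, much work has gone into sufficient conditions for its termination. Weak acyclicity~\cite{fkmp} bounds the length of every chase sequence by a polynomial in the size of the instance. Meier, Schmidt and Lausen~\cite{msl} extended this guarantee to safe and inductively restricted constraints and to their $T$-hierarchy. They also found that stratification~\cite{dnr} gives a different guarantee: {\it some} sequence has polynomial length, and it is obtained by ordering the constraints in advance. Each such condition is designed to admit more constraint sets while keeping the polynomial bound. This paper asks how far that program can go.

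A small example shows what has to be understood. Let $E$ store the edges of a graph and consider
\begin{align*}
\alpha_0 &:= \mathit{Start}(x)\rightarrow\exists c\ \mathit{At}(x,c),\\
\alpha_1 &:= \mathit{At}(x,c),E(x,y)\rightarrow\exists d\ \mathit{Next}(c,d),\mathit{At}(y,d),\\
\alpha_2 &:= \mathit{At}(x,c),E(x,y)\rightarrow\exists d\ \mathit{Next}(c,d),\\
\alpha_3 &:= \mathit{At}(x,c),E(x,y),\mathit{Next}(c,d)\rightarrow \mathit{At}(y,d).
\end{align*}
On a path with $n$ nodes whose first node is marked as the start, both $\{\alpha_0,\alpha_1\}$ and $\{\alpha_0,\alpha_2,\alpha_3\}$ create a chain of $n$ null values. Now replace every node by two twins. The first set creates one null for each walk from a start node, hence exponentially many. The second set creates only $2n$, because its nulls do not record the walk. So a short chase may build long chains of nulls, and it may use them as counters or as a work tape.

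This ability adds expressive power. If the Skolem chase of a set of tuple generating dependencies (TGDs) always terminates, then the nesting depth of nulls is bounded and only Datalog queries can be expressed~\cite{marnette,zzy}. Datalog misses some polynomial-time queries that are closed under homomorphisms~\cite{fv,dk}. Kr\"otzsch, Marx and Rudolph~\cite{kmr} showed that the standard chase can express such a query, and that it does so in polynomially many steps under the {\it Datalog-first} strategy, which gives priority to full TGDs. This strategy is common in practice, and Hanisch and Kr\"otzsch~\cite{hk} note that all known termination criteria imply termination under it. Bourgaux et al.~\cite{bckrt} proved that TGDs with a terminating standard chase express {\it all} decidable queries that are closed under homomorphisms.

One may therefore hope that the polynomial chase expresses all polynomial-time queries that are closed under homomorphisms, so that only better termination conditions are missing. We are not aware of an earlier result that rules this out. Lower bounds for a particular constraint set do not, because the query might have a better formulation. We prove lower bounds that hold for every formulation, with arbitrary auxiliary predicates.

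{\bf Datalog-first sequences.}
Our main result concerns the query \textsc{Deadlock}. It asks whether a set of conditions of the form ``job $x$ must wait for job $y$ or for job $z$'' is infeasible. The query is closed under homomorphisms and decidable in linear time. We show that every set of TGDs that expresses it has Datalog-first sequences of length $2^{\Omega(n)}$ (Theorem~\ref{thm:df}). Hence no condition on TGDs that bounds all Datalog-first sequences by a polynomial, decidable or not, admits a formulation of this query.

{\bf Every sequence.}
For sets of TGDs all of whose chase sequences are polynomial we obtain a general structure theorem: their queries are preserved under an existential pebble game (Theorem~\ref{thm:all}). Such a set therefore solves a constraint satisfaction problem with a finite template only if Datalog does.

{\bf Some sequence.}
The two results above leave room for a cleverly chosen chase order. Our third result applies to every order, to the core chase, and to equality generating dependencies (EGDs). It says that constraints with small universal models cannot measure the size of a clique (Theorem~\ref{thm:some}). This yields a bound of $2^{\Omega(m^{1/4})}$ for distinguishing $m$-colorable graphs from graphs with an $(m+1)$-clique. That task is solvable in polynomial time, but unlike \textsc{Deadlock} it is a promise problem.

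The proofs rest on three ideas.

{\it (1) Doubling the input:}
We follow the chase on an input and, in parallel, on a copy in which every element has twins. If the chase is short on the copy, then each null depends on only a few input elements, however deeply it is nested.

{\it (2) Moving witnesses in small steps:}
Under the Datalog-first strategy, a null may lose its dependence on an element only because full TGDs relate that element to its twin. We interpret twins as adjacent start times in a schedule. The same derivation then carries a null from one partial schedule to the next, and a suitable order on the schedules makes all these moves consistent.

{\it (3) Localizing symmetries:}
Permutations of a clique extend to the core of a universal model, but not uniquely. We use commutators to confine the ambiguity, and then glue pieces of the core into a model for a larger clique.

{\bf Sources of the techniques.}
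Existential pebble games are the standard tool for Datalog~\cite{fv,kv}. Bodirsky and K\'ara~\cite{bk} used them to show that the temporal constraints behind \textsc{Deadlock} cannot be solved by Datalog. Our strategy for that game uses havens in the sense of~\cite{st}. Cores and their blocks of nulls are studied in~\cite{fkp}. Bounding the input elements on which an object depends is the method of supports of Blass, Gurevich and Shelah~\cite{bgs}, which was recently used to separate choiceless polynomial time with counting from \textsc{PTime}~\cite{oai}. A choiceless computation is invariant under the automorphisms of its input, whereas a chase sequence is not, so those results do not apply directly. Idea~(3) relies on a theorem of Babai~\cite{babai}. Its commutators are modeled on the products of operators $1-\sigma$ in~\cite{ce}, and its use of a reserve of extra points on amalgamation over a model in~\cite{hru}.

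{\bf Structure.}
Section~\ref{sec:prel} fixes the notation. Sections~\ref{sec:all}, \ref{sec:df} and~\ref{sec:some} treat bounds on every sequence, on Datalog-first sequences, and on some sequence. Section~\ref{sec:app} draws the consequences for termination conditions, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prel}

{\bf Constraints.}
A TGD has the form $\phi(\overline x)\rightarrow\exists\overline y\,\psi(\overline x,\overline y)$, where the body $\phi$ and the head $\psi$ are conjunctions of atoms and every variable of $\overline x$ occurs in the body. It is {\it full} if $\overline y$ is empty. An EGD has the form $\phi(\overline x)\rightarrow x_i=x_j$. Throughout, $\Sigma$ is a finite set of constraints, and $v\geq 3$ is an integer that bounds the number of variables in each of them. Unless EGDs are mentioned, $\Sigma$ consists of TGDs.

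{\bf Databases.}
An {\it instance} is a possibly infinite set of atoms. Their arguments, which are constants or labeled nulls, are its {\it elements}. We count the constants of $\Sigma$ among the elements of every instance. An {\it input} is a finite instance $I$ over a distinguished input schema whose atoms contain only constants that do not occur in $\Sigma$. We write $\dom(I)$ for the set of these constants. A {\it model} is an instance that satisfies $\Sigma$. We put $[n]:=\{1,\dots,n\}$.

{\bf Homomorphisms.}
A homomorphism maps elements to elements, preserves atoms, and fixes the constants of $\Sigma$. It may move other constants. It is {\it over} an instance $A$ if it fixes all elements of $A$. We call $X$ a {\it retract} of $X'$ if there are homomorphisms $\varphi:X\to X'$ and $\psi:X'\to X$ with $\psi\varphi=\mathit{id}$. Every finite $X\supseteq A$ has an idempotent endomorphism $\rho$ over $A$ such that all endomorphisms of $\rho(X)$ over $A$ are automorphisms. We call $\rho(X)$ a {\it core of $X$ over $A$} and $\rho$ its retraction. Two cores that are homomorphically equivalent over $A$ are isomorphic over $A$.

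{\bf Queries.}
Let $\Goal$ be a nullary predicate outside the input schema. An instance is {\it accepted} if every model that contains it also contains $\Goal$, and {\it rejected} otherwise. $\Sigma$ {\it expresses} a Boolean query if it accepts exactly the inputs on which the query is true. Entailment of a Boolean Conjunctive Query is covered by adding one full TGD. For TGDs we use two standard facts: acceptance is preserved under homomorphisms, and an accepted instance has a finite accepted subinstance.

{\bf Chase.}
A {\it trigger} on $X$ is a homomorphism $h$ from the body of a TGD to $X$. It is {\it satisfied} if it extends to the head, and {\it active} otherwise. Firing it adds the head, with fresh nulls for the existential variables. A {\it chase sequence} fires one active trigger in each step. A {\it universal model} of an input $I$ is a model $U\supseteq I$ that has a homomorphism over $I$ to every model containing $I$. Every chase that terminates without failure yields a universal model, also with EGDs and in the oblivious and core variants~\cite{fkmp,dnr}.

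{\bf Datalog-first chase.}
Let $\Delta$ be a set of full TGDs from $\Sigma$. We write $\cl(X)$ for the closure of $X$ under $\Delta$ and call $X$ {\it closed} if $X=\cl(X)$. Closure adds no elements, a homomorphism $X\to X'$ is also a homomorphism $\cl(X)\to\cl(X')$, and retracts of closed instances are closed. A sequence is {\it $\Delta$-first} if TGDs outside $\Delta$ fire only on closed instances. For $\Delta=\emptyset$ this is no restriction. If $\Delta$ contains all full TGDs of $\Sigma$, the sequence is {\it Datalog-first}.

Let $\Lall(n)$ be the supremum of the lengths of finite chase sequences that start from an input $I$ with $|\dom(I)|\leq n$. Define $\Ldf(n)$ likewise for Datalog-first sequences. Then $\Ldf(n)\leq\Lall(n)$. Every finite $\Delta$-first sequence can be continued to a fair one, so fairness does not affect these numbers.

\section{Bounds on Every Chase Sequence}\label{sec:all}

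We first introduce the tools that this section shares with the next one. We then apply them to constraint sets for which $\Lall$ is polynomial.

\subsection{Supports and Copies}

Fix an input $J$ and let $D:=\dom(J)$.

\begin{definition}\em
A {\it supported instance} is a finite instance $A$ with a set $\supp(t)\subseteq D$ for each element $t$. Constants of $\Sigma$ have empty support, and $J$ is supported by $\supp(x):=\{x\}$. The support of an atom or of a set of atoms is the union of the supports of its arguments.

If $p$ is a partial function on $D$ that is defined on $\supp(t)$, then the {\it copy} $t^p$ is the pair of $t$ and the restriction of $p$ to $\supp(t)$. If $\supp(t)=\emptyset$, we identify $t^p$ with $t$. Atoms and sets of atoms are copied elementwise. For a set $\PP$ of partial functions on $D$ we put
\[
\ev{A}{\PP}:=\{a^p\mid a\in A,\ p\in\PP,\ p\text{ is defined on }\supp(a)\}.
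\]
If $\PP$ consists of all maps $D\to\{0,\dots,N-1\}$, we write $A[N]$ for this instance.
\end{definition}

The {\it projection} $t^p\mapsto t$ is a homomorphism from $\ev A\PP$ to $A$. We regard $J[N]$ as an input with $N|D|$ elements. For instance, if $J$ is the path from the Introduction, then $J[2]$ is the path with twins.

\begin{definition}\em
A {\it $k$-system} is a non-empty set $\PP$ of partial functions on $D$, with domains of size at most $k$, that is closed under restriction and in which every member with a domain of size less than $k$ can be extended to any further element of $D$. A {\it $k$-strategy} from $J$ to an instance $F$ is a $k$-system of partial homomorphisms from $J$ to $F$.
\end{definition}

A $k$-strategy is a winning strategy for the Duplicator in the existential $k$-pebble game~\cite{kv}. It gives a homomorphism $x^p\mapsto p(x)$ from $\ev J\PP$ to $F$.

\begin{lemma}\label{lem:closure}\em
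If all elements of $B$ have supports of size at most $c$ and $\PP$ is a $k$-system with $k\geq vc$, then $\ev{\cl(B)}\PP\subseteq\cl(\ev B\PP)$.
\end{lemma}

\begin{pf}
We use induction on derivations. Let the atom $a$ be derived by a TGD from $\Delta$ whose body is mapped to $B_0$. Then $\supp(a)\subseteq\supp(B_0)$ and $|\supp(B_0)|\leq vc$. Every $p\in\PP$ with domain $\supp(a)$ extends to some $q\in\PP$ with domain $\supp(B_0)$. By induction $B_0^q\subseteq\cl(\ev B\PP)$, and the same TGD derives $a^q=a^p$.
\end{pf}

The next notion lets us discard redundant nulls without losing track of the length of a real chase sequence.

\begin{definition}\em
An instance is {\it $\ell$-attainable} from an input $I$ if it is a retract of a closed instance that is reached from $I$ by a $\Delta$-first sequence of length at least~$\ell$.
\end{definition}

\begin{lemma}\label{lem:attain}\em
Let $X$ be $\ell$-attainable from $I$, and let $X'$ result from firing an active trigger on $X$. Then every retract of $\cl(X')$ is $(\ell+1)$-attainable from $I$.
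\end{lemma}

\begin{pf}
Let $\varphi:X\to I'$ and $\psi:I'\to X$ witness attainability, and let $h$ be the trigger. Then $\varphi h$ is active on $I'$, since otherwise $\psi$ would show that $h=\psi\varphi h$ is satisfied. As $I'$ is closed, we may fire $\varphi h$ and then close under $\Delta$. Extend $\varphi$ and $\psi$ by matching the fresh nulls of the two firings. This exhibits $\cl(X')$ as a retract of the new instance. A retract of a retract is again a retract.
\end{pf}

\subsection{Preservation under Pebble Games}

\begin{theorem}\label{thm:all}\em
Let $\Sigma$ be a set of TGDs with $\Lall(n)=O(n^c)$ for an integer $c\geq1$. If $\Sigma$ accepts an input $J$ and there is a $vc$-strategy from $J$ to an instance $F$, then $\Sigma$ accepts $F$.
\end{theorem}

\begin{pf}
We take $\Delta=\emptyset$. Let $\PP$ be the strategy and assume that $F$ is rejected. We construct supported instances $J=A_0\subseteq A_1\subseteq\cdots$ such that
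\begin{itemize}
\item[(A1)] all elements of $A_j$ have supports of size at most $c$,
\item[(A2)] $A_j[N]$ is $j$-attainable from $J[N]$ for every $N\geq 1$, and
\item[(A3)] $\ev{A_j}\PP$ is rejected.
\end{itemize}
These conditions hold for $j=0$. We continue as long as $A_j$ has an active trigger. By (A2) the construction stops. The last $A_j$ is a model that contains $J$, so it contains $\Goal$. Then $\ev{A_j}\PP$ contains $\Goal$, which contradicts (A3).

Let $h$ be active on $A:=A_j$ and let $H$ be its head with fresh nulls. Let $A^+$ be a core of $A\cup H$ over $A$, with retraction $\rho$. Then $A^+\neq A$. Call the elements of $A$ {\it old} and the other elements of $A^+$ {\it new}. Join two atoms of $A^+\setminus A$ if they share a new null, and call the connected components {\it blocks}. For a new null $z$ in a block $P$, let $\supp(z)$ be the union of the supports of the old elements in $P$. Thus $\supp(z)=\supp(P)$. We set $A_{j+1}:=A^+$.

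{\it Condition (A2).}
List the maps $D\to\{0,\dots,N-1\}$ as $s_1,s_2,\dots$, and put $X_0:=A[N]$ and $X_i:=X_{i-1}\cup(A^+)^{s_i}$. The last of these instances is $A^+[N]\neq X_0$. Fix $i$ with $X_i\neq X_{i-1}$ and write $s:=s_i$. By Lemma~\ref{lem:attain} it suffices to show that the trigger $h^s:x\mapsto h(x)^s$ is active on $X_{i-1}$ and that $X_i$ is a retract of the result of firing it.

Suppose $h^s$ is satisfied. Then there is a homomorphism $g:A^+\to X_{i-1}$ with $g(t)=t^s$ for all old $t$. Followed by the projection, it is an automorphism of the core $A^+$. After composing $g$ with the inverse of this automorphism, we may assume that $g(t)$ is a copy of $t$ for every $t$. So every atom $a$ of a block $P$ is mapped to $a^{s_l}$ for some $l<i$. If two atoms share a new null, their maps $s_l$ agree on its support, which is $\supp(P)$. Hence one $l$ serves for all atoms of $P$. For the old elements $t$ of $P$ we get $t^{s_l}=g(t)=t^s$. So $s_l$ and $s$ agree on $\supp(P)$, and $P^s\subseteq X_{i-1}$. As this holds for every block, $X_i=X_{i-1}$, a contradiction.

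Now fire $h^s$, and let $y'$ be the null created for the fresh null $y$ of $H$. The map $y'\mapsto\rho(y)^s$ is a homomorphism over $X_{i-1}$ from the result to $X_i$. For every block $P$, either $P^s\subseteq X_{i-1}$, or no copy $z^s$ of a new null of $P$ occurs in $X_{i-1}$. Sending the copies $z^s$ of the second kind to $z'$ gives a homomorphism in the other direction. The composition is the identity on $X_i$.

{\it Condition (A1).}
Each step above adds at most one copy of a given new null $z$, and $A^+[N]$ contains $N^{|\supp(z)|}$ copies. So $N^{|\supp(z)|}\leq\Lall(N|D|)=O(N^c)$. Letting $N$ grow, we obtain $|\supp(z)|\leq c$.

{\it Condition (A3).}
Let $M\supseteq\ev A\PP$ be a model without $\Goal$, and let $B_0\subseteq A$ be the image of the body under $h$. Consider a block $P$ and some $p\in\PP$ with domain $\supp(P)$. Since $\supp(P)\subseteq\supp(B_0)$ and $|\supp(B_0)|\leq vc$, we can extend $p$ to some $q\in\PP$ on $\supp(B_0)$. The trigger $h^q$ is satisfied in $M$. This provides images for the copies $z^p$ of the new nulls of $P$ under which $P^p$ is mapped into $M$. Different pairs $(P,p)$ involve different copies of new nulls. Hence $\ev{A^+}\PP$ maps to $M$ and is rejected.
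\end{pf}

\section{Bounds on Datalog-first Sequences}\label{sec:df}

The previous proof fires all copies of a trigger in a row. The Datalog-first strategy forbids this. After the first firing, full TGDs may connect the fresh nulls to other twins and thereby satisfy the remaining copies of the trigger. Such a derivation speaks about two twins of the same element at once, and a pebble strategy gives no meaning to that. We therefore choose a query for which twins do have a meaning.

\subsection{The Deadlock Query}

The input schema has one ternary predicate $W$. We read $W(x,y,z)$ as ``job $x$ can start only after $y$ or $z$ has finished''. Such conditions are known as AND/OR precedence constraints~\cite{mss}.

\begin{definition}\em
A {\it deadlock} in an input is a non-empty set $X$ such that for every $x\in X$ there is an atom $W(x,y,z)$ with $y,z\in X$. The query \textsc{Deadlock} asks whether a deadlock exists.
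\end{definition}

Homomorphisms map deadlocks to deadlocks. The query is decided by repeatedly finishing a job whose conditions are all met, which takes linear time with one counter per job.

\begin{theorem}\label{thm:df}\em
There is an absolute constant $\varepsilon>0$ such that every set $\Sigma$ of TGDs that expresses \textsc{Deadlock} satisfies $\Ldf(n)\geq2^{\varepsilon n/v}$ for all sufficiently large $n$.
\end{theorem}

The proof takes up the rest of this section. From now on, $\Delta$ is the set of all full TGDs in $\Sigma$.

We begin with the hard inputs. There is an $\eta>0$ such that, for every large even $m$, some cubic graph on $m$ nodes has at least $\eta|C|$ edges leaving each set $C$ of at most $m/2$ nodes~\cite{bol}. If deleting $r$ nodes from it leaves only components of size at most $m/2$, then $3r\geq\eta(m-r)$. Fix $0<\gamma<\eta/(3+\eta)$. Replace every node by a directed triangle, with one corner for each incident edge. Replace every edge by two opposite arcs between the corresponding corners. We obtain a strongly connected digraph on a set $D$ of $3m$ nodes, in which every node $x$ has exactly two successors $x'$ and $x''$.

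If $S\subseteq D$ and $|S|\leq\gamma m$, then deleting $S$ leaves a strongly connected component $\Gamma(S)$ with more than $|D|/2$ nodes, because $S$ meets at most $\gamma m$ triangles. This component is unique, and $S\subseteq S'$ implies $\Gamma(S')\subseteq\Gamma(S)$. We put
\[
J:=\{W(x,x',x'')\mid x\in D\},\qquad c:=\lfloor\gamma m/(2v)\rfloor,\qquad k:=2vc,
\]
where $m$ is large enough that $c\geq1$. The set $D$ is a deadlock, so $J$ is accepted. We will refute the assumption
\begin{equation}\label{eq:short}
\Ldf(6m)<2^{c+1}.
\end{equation}
Since $\Ldf$ is monotone, this proves the theorem with $\varepsilon:=\gamma/13$.

\subsection{Partial Schedules}

Let $F:=\{W(i,j,l)\mid i,j,l\in\mathbb Z,\ i>\min(j,l)\}$. No input that maps to $F$ has a deadlock, as one sees by looking at a job with the least value. We define a strategy from $J$ to $F$ in which a job may receive an interval of start times. An {\it $S$-walk} is a directed walk of length at least one whose inner nodes lie outside~$S$.

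\begin{definition}\label{def:box}\em
Let $S\subseteq D$ with $|S|\leq k$. A {\it box} $b$ on $S$ assigns integers $b_0(x)\leq b_1(x)$ to every $x\in S$, such that every $x\in S$ has
\begin{itemize}
\item[(i)] an $S$-walk to $\Gamma(S)$, or
\item[(ii)] an $S$-walk of some length $\ell$ to some $y\in S$ with $b_0(x)\geq b_1(y)+\ell$.
\end{itemize}
We say that this walk {\it justifies} $x$. A {\it schedule} is a box with $b_0=b_1$, viewed as a map $S\to\mathbb Z$. The set of all schedules is denoted by $\PP$.
\end{definition}

In case (ii) we necessarily have $y\neq x$. If $b$ is a box on $S$ and $s\in\{0,1\}^S$, then $b_s:x\mapsto b_{s(x)}(x)$ is a schedule, justified by the same walks.

\begin{lemma}\label{lem:box}\em
Restrictions of boxes are boxes. If $|S|<k$ and $u\notin S$, then every box on $S$ extends to a box on $S\cup\{u\}$ with $b_0(u)=b_1(u)$. The set $\PP$ is a $k$-strategy from $J$ to $F$.
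\end{lemma}

\begin{pf}
Put $S':=S\cup\{u\}$. To restrict a box from $S'$ to $S$, note that $S'$-walks are $S$-walks and that $\Gamma(S')\subseteq\Gamma(S)$. So only a justifying walk that ends in $u$ needs attention. We append to it the walk that justifies $u$. If the latter is of kind (ii), the two inequalities add up, because $b_1(u)\geq b_0(u)$.

To extend a box from $S$ to $S'$, choose a justifying walk for each $x\in S$. Prolong the walks of kind (i) inside $\Gamma(S)$ so that they end in $\Gamma(S')$. The walks that avoid $u$ remain justifying. We cut each of the others at its first visit to $u$ and distinguish two cases.

{\it Case 1: there is an $S'$-walk from $u$ to $\Gamma(S')$.}
This walk justifies $u$. We give $u$ a value so small that all cut walks satisfy (ii).

{\it Case 2: there is no such walk.}
By strong connectivity, there is then an $S'$-walk from $u$ to $S$. We give $u$ the least value of $b_1(y)+\ell$ over all $S'$-walks from $u$ to $S$, where $y$ is the endpoint and $\ell$ the length. This justifies $u$. Suppose that the walk chosen for $x$ visits $u$. Its part after the last visit is an $S'$-walk from $u$, so it ends in some $y\in S$. Let $\ell_2$ be the length of this part, and let $\ell_1$ be the length of the cut walk. Then $b_0(x)\geq b_1(y)+\ell_2+\ell_1\geq b_1(u)+\ell_1$, so the cut walk justifies $x$.

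The empty map is a schedule, so $\PP$ is a $k$-system. If a schedule $p$ on $S$ is defined on $x$, $x'$ and $x''$, then the only $S$-walks from $x$ are its two arcs. Hence $p(x)>\min(p(x'),p(x''))$, and $p$ is a partial homomorphism.
\end{pf}

We will have to visit the schedules on a fixed set in a good order. Fix $S$ and an integer $r$, and let $\Omega$ be the set of schedules on $S$ whose values are at least $r$. For $p\in\Omega$, let $\Low(p)$ be the set of those $x\in S$ for which lowering only $p(x)$ by one gives another member of $\Omega$.

\begin{lemma}\label{lem:low}\em
Let $p\in\Omega$.
\begin{itemize}
\item[(a)] Let $b_1:=p$, and let $b_0$ be obtained from $p$ by lowering all values on $\Low(p)$ by one. Then $b$ is a box, and all $b_s$ belong to $\Omega$.
\item[(b)] If $q\in\Omega$ agrees with $p$ on $\Low(p)$, then $q(x)\geq p(x)$ for all $x\in S$.
\end{itemize}
\end{lemma}

\begin{pf}
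(a) For $x\notin\Low(p)$, use the walk that justifies $x$ in $p$. For $x\in\Low(p)$, use the walk that justifies $x$ after only $p(x)$ has been lowered. All values of $b_0$ are at least $r$.

(b) Otherwise choose, among all $x$ with $q(x)<p(x)$, one for which $q(x)$ is least. We show that $x\in\Low(p)$, which is a contradiction. We have $p(x)-1\geq q(x)\geq r$, and lowering $p(x)$ keeps all other nodes justified. Consider the walk that justifies $x$ in $q$. If it is of kind (i), we are done. Otherwise $q(x)\geq q(y)+\ell$. Then $q(y)<q(x)$, so $q(y)\geq p(y)$ by the choice of $x$. Hence $p(x)-1\geq p(y)+\ell$.
\end{pf}

\subsection{Shrinking the Supports}

As in Theorem~\ref{thm:all}, we construct supported instances $A_0\subseteq A_1\subseteq\cdots$, starting with $A_0:=\cl(J)$. We require that
\begin{itemize}
\item[(B1)] $A_j$ is closed and its elements have supports of size at most $c$,
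\item[(B2)] $\cl(A_j[2])$ is $j$-attainable from $J[2]$, and
\item[(B3)] $\ev{A_j}\PP$ is rejected.
\end{itemize}
For $j=0$, (B1) is clear and (B2) holds because $\cl(A_0[2])=\cl(J[2])$. The instance $\ev J\PP$ maps to $F$, so its finite subinstances have no deadlock. It is therefore rejected, and (B3) follows from Lemma~\ref{lem:closure}. Since $J[2]$ has $6m$ elements, (B2) and~(\ref{eq:short}) bound $j$. If $A_j$ has no active trigger, then it contains $\Goal$, contrary to (B3). So it remains to construct $A_{j+1}$ from an active trigger $h$ on $A:=A_j$.

Let $H$ be the head of $h$, and let $Y$ be its set of fresh nulls. Let $A^+$ be a core of $\cl(A\cup H)$ over $A$, with retraction $\rho$. Again the elements of $A$ are {\it old}. Let $Z\subseteq Y$ be the set of the other elements of $A^+$, and put $H^+:=\rho(H)$. Then $A^+=\cl(A\cup H^+)$. We will set $A_{j+1}:=A^+$, once the nulls in $Z$ have been given supports.

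Let $S_0$ be the union of the supports of the old elements that occur in $H^+$ or in the image of the body. Apart from constants of $\Sigma$, each variable of the TGD accounts for at most one of these elements, so $|S_0|\leq vc$. A {\it corner} is a map $s\in\{0,1\}^{S_0}$, and $|s|$ is its number of ones. Each corner gives a trigger $h^s:x\mapsto h(x)^s$ on $X:=\cl(A[2])$. Let $H_s$ be its head, with fresh nulls $y_s$ for $y\in Y$. For a set $T$ of corners put
\[
X_T:=\cl\Big(X\cup\bigcup_{s\in T}H_s\Big).
\]
We say that $T$ {\it covers} $s$ if $h^s$ is satisfied in $X_T$. We need two properties of this relation. First, if $T$ covers every member of $T'$, then $X_{T'}$ maps to $X_T$ over $X$. In that case $T$ covers every corner that $T'$ covers. Second, exchanging $0$ and $1$ in some coordinates is an automorphism of $X$, which we call a {\it flip}. Covering is invariant under flips.

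\begin{lemma}\label{lem:cover}\em
The set $T_0:=\{s\mid |s|\leq c\}$ covers every corner.
\end{lemma}

\begin{pf}
We use induction on $|s|$. The claim is clear for $s\in T_0$. Otherwise choose $c+1$ coordinates in which $s$ is one, and list the $2^{c+1}$ corners that agree with $s$ outside these coordinates. Suppose that no corner in the list is covered by its predecessors. Then we can fire the corresponding triggers in turn, closing after each firing. By (B2) and Lemma~\ref{lem:attain} this gives a Datalog-first sequence of length at least $2^{c+1}$ from $J[2]$, contrary to~(\ref{eq:short}). So some corner in the list is covered by the others. After a flip in the chosen coordinates, this corner is $s$. All other corners in the list have fewer ones than $s$.
\end{pf}

The next lemma turns this into small supports. We write $\one$ for the constant map with value one.

\begin{lemma}\label{lem:supp}\em
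There are a homomorphism $g:A^+\to X_{T_0}$ and, for each $z\in Z$, a corner $s_z\in T_0$ and a null $\hat z\in Y$ such that
\[
g(t)=t^{\one}\ \text{ for old }t,\qquad g(z)=\hat z_{s_z},\qquad\rho(\hat z)=z.
\]
Moreover, they can be chosen so that $A_{j+1}:=A^+$ satisfies (B1) and (B2) with $\supp(z):=\{x\in S_0\mid s_z(x)=1\}$.
\end{lemma}

\begin{pf}
Call a homomorphism $g:A^+\to X_{T_0}$ {\it admissible} if $g(t)=t^\one$ for all old $t$. One exists, because $T_0$ covers $\one$ and $X_{T_0}$ is closed. Define a homomorphism $\pi:X_{T_0}\to A^+$ by $\pi(t^s):=t$ and $\pi(y_s):=\rho(y)$. For admissible $g$, the map $\pi g$ is an automorphism of the core $A^+$ over $A$, so it permutes $Z$. Hence each $g(z)$ is a null of the form $y_s$. The {\it weight} of $g$ is the sum of the numbers $|s|$ over these nulls. Choose $g$ of least weight. Replacing $g$ by $g(\pi g)^{-1}$ does not change the weight, so we may assume $\pi g=\mathit{id}$. Then $g$ has the stated form, and (B1) holds.

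Put $X^+:=\cl(A^+[2])$. We define homomorphisms over $X$ in both directions between $X^+$ and $X_{T_0}$. The map $\psi:X_{T_0}\to X^+$ is given by $\psi(y_s):=\rho(y)^s$. For the other direction, let $u\in\{0,1\}^D$ and let $\wedge$ denote the pointwise minimum. Since $T_0$ is closed downwards, $t^s\mapsto t^{s\wedge u}$ and $y_s\mapsto y_{s\wedge u}$ define an endomorphism of $X_{T_0}$. Applying it after $g$, we see that $t\mapsto t^u$ and $z\mapsto\hat z_{s_z\wedge u}$ define a homomorphism $A^+\to X_{T_0}$. The image of $z$ depends only on the values of $u$ on $\supp(z)$. Hence
\[
\varphi(z^u):=\hat z_{s_z\wedge u}
\]
defines a homomorphism $\varphi:X^+\to X_{T_0}$ over $X$.

We claim that every endomorphism $e$ of $X^+$ over $X$ is an automorphism. As $X^+$ is finite, it suffices to show that $e$ misses no element. Suppose that it misses a copy of $z_0\in Z$. After conjugating $e$ by a flip of $X^+$, we may assume that this copy is $z_0^\one$. The homomorphism $t\mapsto e(t^\one)$ from $A^+$ to $X^+$, followed by the projection, is an automorphism of $A^+$ over $A$. So the elements $e(z^\one)$ with $z\in Z$ consist of exactly one copy $z^{u_z}$ of each $z\in Z$, and $u_{z_0}$ has a zero in $\supp(z_0)$. Then $t\mapsto\varphi(e(t^\one))$ is admissible and has weight $\sum_z|s_z\wedge u_z|<\sum_z|s_z|$. This contradicts the choice of $g$ and proves the claim.

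Now go through $T_0$ and keep each corner that is not covered by those kept so far. Let $T_1$ be the resulting set. It is not empty: if some $h^s$ were satisfied in $X$, the projection would show that $h$ is satisfied in $A$. By Lemma~\ref{lem:attain}, $X_{T_1}$ is $(j+1)$-attainable. As $T_1$ covers all members of $T_0$, there is a homomorphism $\chi:X_{T_0}\to X_{T_1}$ over $X$. We have $X_{T_1}\subseteq X_{T_0}$, and $\psi\chi\varphi$ is an automorphism by the claim. So $X^+$ is a retract of $X_{T_1}$, which gives (B2).
\end{pf}

\subsection{Gluing the Witnesses}

It remains to prove (B3) for $A^+$. Let $M\supseteq\ev A\PP$ be a model without $\Goal$, and let $p$ be a schedule on $S_0$. A {\it witness at $p$} is a map $w$ from $Y$ to the elements of $M$ that, together with $t\mapsto t^p$ for old $t$, sends $H$ into $M$. Witnesses exist because $h^p$ is a trigger on $M$. The difficulty is that the value chosen for $z\in Z$ may depend only on the restriction of $p$ to $\supp(z)$. The next lemma achieves this inside one box, by reading the twins of an element as the two ends of its interval.

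\begin{lemma}\label{lem:move}\em
Let $b$ be a box on $S_0$, and let $w_s$ be a witness at $b_s$ for each $s\in T_0$. Then the map given by $t\mapsto t^{b_1}$ for old $t$ and $z\mapsto w_{s_z}(\hat z)$ for $z\in Z$ sends $H^+$ into $M$.
\end{lemma}

\begin{pf}
View boxes as partial functions from $D$ to pairs of integers. Let $\PP_b$ be the set of boxes $b'$ on at most $vc$ nodes for which $b\cup b'$ is a box. Since $|S_0|+vc\leq k$, Lemma~\ref{lem:box} shows that $\PP_b$ is a $vc$-system. It contains $b$.

Let $B:=A[2]\cup\bigcup_{s\in T_0}H_s$, so that $\cl(B)=X_{T_0}$. We make $B$ a supported instance by $\supp(t^s):=\supp(t)$ and $\supp(y_s):=\emptyset$. Define a map $\nu$ on $\ev B{\PP_b}$ by
\[
\nu\big((t^s)^{b'}\big):=t^{b'_s},\qquad \nu(y_s):=w_s(y).
\]
For $a\in A$, it sends $(a^s)^{b'}$ to $a^{b'_s}$, which lies in $\ev A\PP$ because $b'_s$ is a schedule. It sends the copies of the atoms of $H_s$ into $M$, because every $b'\in\PP_b$ agrees with $b$ on their common domain and $w_s$ is a witness at $b_s$. So $\nu$ is a homomorphism to $M$. As $M$ is closed, Lemma~\ref{lem:closure} shows that $\nu$ maps $\ev{X_{T_0}}{\PP_b}$ into $M$.

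For $a\in H^+$, the atom $g(a)$ lies in $X_{T_0}$ and its support is contained in $S_0$. Hence $\nu(g(a)^b)\in M$. By the form of $g$, this is the image of $a$ under the stated map.
\end{pf}

\begin{lemma}\label{lem:glue}\em
The instance $\ev{A^+}\PP$ is rejected.
\end{lemma}

\begin{pf}
By Lemma~\ref{lem:closure} it suffices to show that $\ev{(A\cup H^+)}\PP$ is rejected. Schedules on subsets of $S_0$ extend to $S_0$. So each finite subinstance is contained in
\[
\ev A\PP\cup\bigcup_{p\in\Omega}(H^+)^p,
\]
where $\Omega$ is the set of schedules on $S_0$ with values at least $r$, for some integer $r$. We construct a homomorphism $f$ from this instance to $M$ that is the identity on the copies of old elements.

We treat the members of $\Omega$ in order of non-decreasing sum of values. Each sum occurs only finitely often. When $p$ is treated, we ensure that $f$ is defined on all $z^p$ and sends $(H^+)^p$ into $M$. Let $b$ be the box for $p$ from Lemma~\ref{lem:low}(a), and let $s\in T_0$. If $b_s\neq p$, then $b_s$ has been treated, and $w_s(y):=f(\rho(y)^{b_s})$ is a witness at $b_s$. If $b_s=p$, let $w_s$ be any witness at $p$. By Lemma~\ref{lem:move} we are done if we can set $f(z^p):=w_{s_z}(\hat z)$ for every $z\in Z$ without changing an earlier value.

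{\it Case 1: $\Low(p)\not\subseteq\supp(z)$.}
Then $b_{s_z}$ differs from $p$ but agrees with it on $\supp(z)$. Since $\rho(\hat z)=z$, we get $w_{s_z}(\hat z)=f(z^{b_{s_z}})=f(z^p)$. So $f(z^p)$ already has the required value.

{\it Case 2: $\Low(p)\subseteq\supp(z)$.}
By Lemma~\ref{lem:low}(b), every other $q\in\Omega$ with $z^q=z^p$ has a larger sum than $p$. So $f(z^p)$ has not been defined yet.
\end{pf}

This establishes (B3) for $A_{j+1}$ and completes the proof of Theorem~\ref{thm:df}.

\section{Bounds on Some Chase Sequence}\label{sec:some}

So far we have chosen the order of the chase steps ourselves. If only one sequence is known to be short, we use nothing but its result, a small universal model. In this section $\Sigma$ may contain EGDs. Let $K_n:=\{E(a,b)\mid a,b\in[n],\ a\neq b\}$, and let $P$ be any input that shares no constants with the cliques.

\begin{theorem}\label{thm:some}\em
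Let $\Sigma$ be a set of TGDs and EGDs, and let $c\geq1$ and $n\geq2(vc)^4$ be integers. If $P\cup K_n$ has a universal model that does not contain $\Goal$ and has fewer than $2^{c+1}$ elements, then $P\cup K_N$ is rejected for every $N$.
\end{theorem}

We write $\Alt(X)$ for the group of even permutations of $X$, and $G_x$ for the stabilizer of $x$ in $G$. The proof uses two results on permutation groups.
\begin{itemize}
\item[(G1)] (Jordan--Liebeck, see \cite[Theorem~5.2A]{dm}) Let $n\geq10$ and $1\leq r\leq n/4$. Every subgroup of $\Alt([n])$ of index less than $\binom nr$ contains $\Alt([n]\setminus T)$ for some $T$ with $|T|<r$.
\item[(G2)] (Babai \cite[Theorem~1.3.1(a)]{babai}) Let $G$ be a permutation group on $u$ points, and let $\theta:G\to\Alt(X)$ be a surjective homomorphism with $|X|>\max(8,2+\log_2u)$. Then $\theta$ maps the pointwise stabilizer of $\{x\mid\theta(G_x)=\Alt(X)\}$ onto $\Alt(X)$.
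\end{itemize}

\subsection{Local Symmetries}

Put $k:=vc$. Let $U$ be a core of the given universal model over $P\cup K_n$. It is again a universal model without $\Goal$. Let $G$ be the group of automorphisms of $U$ over $P$ that induce an even permutation of $[n]$. Let $\theta:G\to\Alt([n])$ be the restriction map, and let $G_0$ be its kernel. Renaming $U$ by a permutation of $[n]$ gives another universal model that is a core, and the two are isomorphic over $P\cup K_n$. Hence $\theta$ is surjective.

For an element $x$ of $U$, the index of $\theta(G_x)$ in $\Alt([n])$ is at most the size of the orbit of $x$, which is less than $2^{c+1}\leq\binom n{c+1}$. By (G1), $\theta(G_x)$ contains $\Alt([n]\setminus T)$ for some $T$ with $|T|\leq c$. The intersection of two such sets $T$ is again one, since the alternating groups on their complements generate the alternating group on the union of the complements. In this section $\supp(x)$ denotes the least such set.

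We have $\supp(gx)=g(\supp(x))$ for $g\in G$. A node $a\in[n]$ has support $\{a\}$, and the elements of $P$ have empty support. We put $U_T:=\{x\mid\supp(x)\subseteq T\}$.

\begin{lemma}\label{lem:lift}\em
If $|T|\leq n-5$, then every even permutation of $[n]\setminus T$ is induced by a member of $G$ that fixes $U_T$ pointwise.
\end{lemma}

\begin{pf}
Alternating groups are generated by $3$-cycles, so we may enlarge $T$ and assume that $A:=[n]\setminus T$ has five members. Let $T'\subseteq T$ with $|T'|\leq c$. Apply (G2) to the group $\theta^{-1}(\Alt([n]\setminus T'))$. It shows that every even permutation of $[n]\setminus T'$, and in particular of $A$, has a lift that fixes all elements with support $T'$.

These elements form a set that is invariant under $\theta^{-1}(\Alt(A))$. Their pointwise stabilizer in this group is therefore a normal subgroup, and it maps onto $\Alt(A)$. If two normal subgroups map onto $\Alt(A)$, then so does their intersection, because it contains their commutators and $\Alt(A)$ is perfect. Intersecting over all $T'$ proves the claim.
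\end{pf}

The kernel $G_0$ may act non-trivially on $U$, so two ways of identifying pieces of $U$ need not agree. The next lemma will correct such a disagreement in one place without disturbing others. Its price is that a few nodes have to be given up.

\begin{lemma}\label{lem:local}\em
Let $C\subseteq T\subseteq T^+\subseteq[n]$ with $|T^+|\leq n-3|C|$, and let $C'\subseteq T\setminus C$ with $|C'|=|C|$. Assume that $g\in G_0$ fixes every $x\in U_T$ with $C\not\subseteq\supp(x)$. Then some $g'\in G_0$ agrees with $g$ on $U_{T\setminus C'}$ and fixes every $x\in U_{T^+\setminus C'}$ with $C\not\subseteq\supp(x)$.
\end{lemma}

\begin{pf}
Write $C=\{a_1,\dots,a_r\}$ and $C'=\{a_1',\dots,a_r'\}$. Choose disjoint sets $A_1,\dots,A_r$ of five nodes with $A_i\cap T^+=\{a_i,a_i'\}$. By Lemma~\ref{lem:lift} there is a $\sigma_i\in G$ that sends $a_i$ to $a_i'$ and fixes every element whose support misses $A_i$. Put
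\[
g_0:=g,\qquad g_i:=g_{i-1}\,\sigma_i^{-1}\,g_{i-1}^{-1}\,\sigma_i\in G_0,\qquad T_i:=T\setminus\{a_1',\dots,a_i'\}.
\]
We show by induction that $g_i$ agrees with $g$ on $U_{T_i}$ and fixes every element whose support misses one of $A_1,\dots,A_i$.

If $x\in U_{T_i}$, then the support of $\sigma_ix$ lies in $T_{i-1}$ and does not contain $a_i$. So $g_{i-1}$ fixes $\sigma_ix$, and $g_ix=g_{i-1}x=gx$. If $\supp(x)$ misses $A_i$, then $\sigma_i$ fixes both $x$ and $g_{i-1}^{-1}x$, so $g_ix=x$. If $\supp(x)$ misses $A_l$ for some $l<i$, then so does $\supp(\sigma_ix)$. In that case $g_{i-1}$ fixes both $x$ and $\sigma_ix$, and again $g_ix=x$.

We take $g':=g_r$. A subset of $T^+\setminus C'$ that omits $a_i$ misses $A_i$, so $g'$ is as required.
\end{pf}

\subsection{Atlases}

It suffices to prove Theorem~\ref{thm:some} for $N\geq k$. Let $R$ be a set of $N$ new nodes. We build a structure that looks like a piece of $U$ on every $k$ nodes of $R$. During the construction we keep a reserve $B$ of further nodes, disjoint from $R$, from which we pay for the uses of Lemma~\ref{lem:local}.

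\begin{definition}\em
Let $V$ be a set whose members have supports in $R\cup B$, and define $V_T$ in the same way as $U_T$. A {\it chart} on $T\subseteq R\cup B$ consists of an injection $\iota:T\to[n]$ and a bijection $f:V_T\to U_{\iota(T)}$ with $\supp(f(x))=\iota(\supp(x))$ for all $x$. Charts can be restricted to subsets of $T$. Two charts $(\iota,f)$ and $(\iota',f')$ on $T$ are {\it equivalent} if $\iota'=g\iota$ and $f'=gf$ for some $g\in G$.

A {\it $j$-atlas} with reserve $B$ is such a set $V$, in which every support contains at most $j$ nodes of $R$, together with a chart on $S\cup B$ for each $S\subseteq R$ with $|S|\leq j$. For $S'\subseteq S$, the chart on $S\cup B$ must restrict to a chart that is equivalent to the one on $S'\cup B$.
\end{definition}

The reserve can always be shrunk: we drop the members of $V$ whose support contains a removed node, and we restrict the charts.

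\begin{lemma}\label{lem:atlas}\em
Let $j<k$ and $k^3\leq|B|\leq k^4$. If there is a $j$-atlas with reserve $B$, then there is a $(j+1)$-atlas whose reserve is a subset of $B$ of size at least $|B|-k^3$.
\end{lemma}

\begin{pf}
Fix an order on $B$. Consider $S=\{a_1,\dots,a_{j+1}\}\subseteq R$ and choose an injection $\iota:S\cup B\to[n]$. At least $k^4-k\geq3k$ nodes of $[n]$ lie outside its image. As $\Alt([n])$ is $(n-2)$-transitive, the chart on $(S\setminus\{a_i\})\cup B$ is equivalent to one whose injection is the restriction of $\iota$. Let $f_i$ be the bijection of that chart. We modify the $f_i$ by members of $G_0$ until any two agree on their common domain.

We do this for $l=2,\dots,j+1$ and, for each $l$, for $i=1,\dots,l-1$. When the pair $(l,i)$ is reached, $f_1,\dots,f_{l-1}$ agree pairwise, and $f_l$ agrees with $f_1,\dots,f_{i-1}$. Put
\[
O:=(S\setminus\{a_i,a_l\})\cup B,\quad T:=\iota(O),\quad T^+:=\iota(S\cup B),\quad C:=\iota(\{a_1,\dots,a_{i-1}\}).
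\]
The restrictions of the two charts to $O$ are equivalent. So some $g\in G$ fixes $T$ pointwise and satisfies $gf_l=f_i$ on $V_O$. By Lemma~\ref{lem:lift} we can multiply $g$ by an element that fixes $U_T$ pointwise so as to get $g\in G_0$.

Let $x\in V_O$, and suppose that its support omits $a_e$ for some $e<i$. Then $f_l(x)=f_e(x)=f_i(x)$, so $g$ fixes $f_l(x)$. Thus Lemma~\ref{lem:local} applies, with $C'$ the image of the first $i-1$ nodes of $B$. We remove these nodes from $B$ and replace $f_l$ by $g'f_l$. Now $f_l$ agrees with $f_i$, because $g'$ agrees with $g$ on $U_{T\setminus C'}$. It still agrees with $f_e$ for $e<i$, because $g'$ fixes the members of $U_{T^+\setminus C'}$ whose support omits $\iota(a_e)$.

Altogether we remove at most $k^3$ nodes from $B$. We run this procedure separately for each $S$, always starting from the given atlas, so the same nodes are removed for every $S$. At the end, the union of the $f_i$ is a bijection from $V_{S\cup B}$ onto the set of those $x\in U_{\iota(S\cup B)}$ whose support does not contain $\iota(S)$. For each remaining $x\in U_{\iota(S\cup B)}$ we add to $V$ a new member with support $\iota^{-1}(\supp(x))$ and map it to $x$. This gives a chart on $S\cup B$ with the required restrictions. The supports of the new members meet $R$ exactly in $S$, so they affect no other chart.
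\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:some}]
For a set $B\subseteq[n]$ of size $k^4$, the set $U_B$ with the identity chart is a $0$-atlas. Apply Lemma~\ref{lem:atlas} $k$ times and then drop the reserve. We obtain a $k$-atlas $V$ with a chart $(\iota_S,f_S)$ for each $S\subseteq R$ with $|S|\leq k$.

Let $M$ consist of the preimages under the $f_S$ of the atoms of $U$ whose arguments lie in $U_{\iota_S(S)}$. Any two charts are equivalent on their intersection, and $G$ consists of automorphisms. Hence each $f_S$ is an isomorphism between the parts of $M$ and $U$ induced by $V_S$ and $U_{\iota_S(S)}$. For $a\in R$, the element $f_S^{-1}(\iota_S(a))$ is the same for all $S$ that contain $a$, and we identify it with $a$. In the same way we identify the elements of $P$, which $G$ fixes, with their preimages. Then $M$ contains $P$ and the clique on $R$, and it does not contain $\Goal$.

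It remains to show that $M$ is a model. Let $h$ map the body of a constraint to $M$, and let $T$ be the union of the supports of its values. If the body has $v_1$ variables, then $|T|\leq v_1c$. Choose $S\supseteq T$ with $|S|=k$. For an EGD, $f_Sh$ satisfies the equality in $U$, and so does $h$ because $f_S$ is injective. For a TGD, $f_Sh$ extends to the head in $U$. The supports of the values of the existential variables contain at most $(v-v_1)c\leq|S\setminus T|$ nodes in total. Some even permutation of $[n]\setminus\iota_S(T)$ therefore moves these supports into $\iota_S(S)$. By Lemma~\ref{lem:lift} it has a lift that fixes all values of $f_Sh$. Applying this lift and then $f_S^{-1}$, we extend $h$ to the head in $M$.
\end{pf}

\section{Applications}\label{sec:app}

A termination condition is simply a class of constraint sets. Our theorems do not depend on how the class is defined, so they apply to future conditions as well as to known ones. The first consequence is immediate from Theorem~\ref{thm:df}.

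\begin{corollary}\em
The sets of TGDs whose Datalog-first sequences all have length $2^{o(n)}$ do not express all linear-time queries that are closed under homomorphisms. In particular, neither TGDs with polynomial $\Ldf$ nor TGDs with polynomial $\Lall$ capture the homomorphism-closed queries in \textsc{PTime}.
\end{corollary}

Termination itself is not the obstacle here. By~\cite{bckrt}, \textsc{Deadlock} is expressed by a set of TGDs whose fair chase sequences terminate on every finite instance.

Next, let $F$ be a finite instance over the input schema. Let $Q_F$ be the query that is true on the inputs with no homomorphism to $F$, that is, the complement of the constraint satisfaction problem with template $F$.

\begin{corollary}\em
$Q_F$ is expressed by a set of TGDs with polynomial $\Lall$ if and only if it is expressible in Datalog. In particular, no such set expresses the unsolvability of linear equations modulo $2$ with three variables per equation.
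\end{corollary}

\begin{pf}
Datalog programs have polynomial $\Lall$. Conversely, a set that expresses $Q_F$ rejects $F$. By Theorem~\ref{thm:all} there is a $k$ such that $Q_F$ is true exactly on the inputs that have no $k$-strategy to $F$. This property is expressible in Datalog~\cite{kv}. The unsolvability of linear equations modulo $2$ is not~\cite{fv}.
\end{pf}

Finally, let $P_m$ be a directed path with $m$ nodes and marked ends, stored in predicates other than $E$. It encodes $m$ in unary. Consider the task of accepting a graph together with $P_m$ if the graph contains $K_{m+1}$, and of rejecting it if the graph is $m$-colorable. This can be done in polynomial time by approximating the Lov\'asz number~\cite{gls}. It can also be done by TGDs with a terminating chase~\cite{bckrt}, because the query ``for some $\ell$, a walk with $\ell$ nodes joins the marked ends and $K_{\ell+1}$ maps to the graph'' is decidable and closed under homomorphisms.

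\begin{corollary}\em
Let $\Sigma$ be a set of TGDs and EGDs that, for every $m$, rejects $P_m\cup K_m$ and accepts $P_m\cup K_N$ for some $N$. Then every universal model of $P_m\cup K_m$ has $2^{\Omega(m^{1/4})}$ elements. The same lower bound holds for the length of every terminating chase sequence on this input and for the size of the result of the core chase.
\end{corollary}

\begin{pf}
The universal models of a rejected input do not contain $\Goal$. For large $m$, apply Theorem~\ref{thm:some} with $n:=m$ and $c:=\lfloor(m/2)^{1/4}/v\rfloor$. The bound on the length follows because the input has $2m$ elements and a chase step adds at most $v$.
\end{pf}

\section{Conclusions}\label{sec:concl}

The terminating chase expresses every decidable query that is closed under homomorphisms, but it cannot always do so efficiently. A linear-time query forces exponentially long Datalog-first sequences for every set of TGDs. A polynomial bound on all sequences confines a set of TGDs to queries that are preserved under a pebble game. For separating cliques from colorings, no order of the chase steps and no core computation gives universal models of polynomial size.

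Three questions remain open. First, we have not found a homomorphism-closed query that is decidable in polynomial time {\it on all inputs} and needs superpolynomial universal models. Theorem~\ref{thm:df} concerns the longest Datalog-first sequence, and our application of Theorem~\ref{thm:some} concerns a promise problem. \textsc{Deadlock} is a natural candidate. Second, we do not know whether Theorem~\ref{thm:df} extends to EGDs or to strategies with several levels of priority. Third, we do not know whether the conclusion of Theorem~\ref{thm:all}, with some fixed number of pebbles, already follows from a polynomial bound on $\Ldf$.

\end{document}
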